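# Extreme bandits against the optimal oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In extreme bandits, a learner probes heavy-tailed sources one at a time and earns the largest value it sees. Existing guarantees compare it with the best single source. A player who knows the distributions can earn up to twice as much, by switching sources according to the current record and the time left. We ask how well this optimal oracle can be matched within one run of length $n$. For second order Pareto arms with distinct tail indices, arbitrary scales and second order parameter $\beta$, we determine the minimax relative regret up to logarithmic factors. It is $n^{-2\beta/(3\beta+1)}$ for two arms and $n^{-2\beta/(4\beta+1)}$ for three or more. One algorithm, RecordHunter, attains both rates.

## 1 Introduction

Suppose that we monitor several machines, one at a time, in search of the largest burst of traffic. One machine reliably produces large bursts, while another is quieter but has a heavier tail. If we have already seen a large burst, only the second is likely to beat it. If we have seen little and time is short, the first is the better choice.

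Carpentier and Valko [5] study this *extreme bandit* problem for second order Pareto arms. Their oracle pulls one arm throughout. This is natural once the horizon is long enough for the heaviest tail to dominate, and their theorem assumes such a horizon. The required length depends on the scales of the arms and can be arbitrarily large. We ask what happens without this assumption: *how much does it cost to learn the policy that is actually optimal?*

For any fixed distinct tail indices, taking the worst case over the scales, we obtain the following answer.

| Benchmark | Arms | Minimax relative regret |
|---|---|---|
| best single arm | $K\ge2$ | $\tilde O(1/n)$ |
| optimal oracle | $K=2$ | $\tilde\Theta(n^{-2\beta/(3\beta+1)})$ |
| optimal oracle | $K\ge3$ | $\tilde\Theta(n^{-2\beta/(4\beta+1)})$ |

The learner has to find the right moments to switch, and a timing error of $\varepsilon n$ rounds costs about $\varepsilon^2$. With two arms, it can gather the missing information just before a switch, when the arms are almost equally good. With three, the right moment to switch between two arms depends on a third, which will be used only if the record later jumps. The learner must then sample an arm that it knows to be bad at present.

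## 2 Learning model for the optimal oracle

There are $K\ge2$ independent arms. Arm $k$ holds a sequence of i.i.d. nonnegative integrable samples with tail $S_k(x)=\mathbb P(X_k>x)$. In round $t\le n$, a possibly randomized learner $\pi$ picks an arm $I_t$ and sees its next sample. The *record* $M_t$ is the largest value seen so far, with $M_0=0$. The reward is $G_n^\pi=M_n$.

The benchmark of [5] is $\mathbb E[G_n^*]$, the largest expected maximum of $n$ samples from one arm. The optimal oracle instead earns $V_n(0)$, where
$$V_0(m)=m,\qquad V_{r+1}(m)=\max_k\mathbb E\,V_r(m\vee X_k).\tag{1}$$

**Definition 1.** The relative regret against the optimal oracle is $R_n^\pi=1-\mathbb E[G_n^\pi]/V_n(0)$.

By induction, $V_r$ is convex, nondecreasing and 1-Lipschitz. Let $w_r$ be its right derivative. For $0\le r<n$, the *score* of arm $k$ in state $(r,m)$ is
$$A_k(r,m)=n\,\mathbb E[V_r(m\vee X_k)-V_r(m)]=\int_m^\infty nS_kw_r\,dx.\tag{2}$$
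Let $H=\max_kA_k$, and call the maximizers *optimal*. Then $V_{r+1}=V_r+H(r,\cdot)/n$, and right differentiation gives
$$w_{r+1}(x)=w_r(x)\big(1-\min\{S_k(x):k\text{ optimal at }(r,x)\}\big).\tag{3}$$
Round $t$ has state $(n-t,M_{t-1})$, and its *gap* is $H-A_{I_t}\ge0$ at that state. Telescoping $V_{n-t}(M_t)$ gives the usual performance difference identity [9]:
$$V_n(0)-\mathbb E[G_n^\pi]=\frac1n\,\mathbb E\sum_{t\le n}\mathrm{gap}_t.\tag{4}$$

## 3 Heavy tails that cross

Fix $1<\alpha_1<\dots<\alpha_K$, $\beta>0$ and $B\ge1$.

**Definition 2.** An instance belongs to $\mathcal P$ if there are $C_1,\dots,C_K>0$ such that
$$|S_k(x)-C_kx^{-\alpha_k}|\le B\,(C_kx^{-\alpha_k})^{1+\beta}\qquad\text{for all }k\text{ and }x>0.\tag{5}$$

This is the second order Pareto condition of [5], written so that $B$ does not depend on the unit of measurement. The $C_k$ are unrestricted. Exact Pareto tails $\min(1,C_kx^{-\alpha_k})$ satisfy (5). The class grows as $\beta$ decreases, so $\beta$ plays the role of the lower bound $b$ in [5].

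**Remark 1.** Crossing tails matter at ordinary indices. Take two Fréchet arms with indices $1.1$ and $5$, scaled so that each has expected maximum $1$ over $n$ draws. A fifth of the draws on the light arm gives a maximum with mean $5^{-1/5}>0.72$. The maximum of the remaining draws, taken on the heavy arm, has expected excess above $0.61$ over that level. By Jensen's inequality, this fixed split already earns more than $1.33$.

## 4 Related work

The max $K$-armed bandit was introduced with parametric rewards [6, 14], and [5] gave finite-time bounds for second order Pareto arms. Achab et al. [1] sharpened these bounds and proved a lower bound for two specific algorithms. Bhatt et al. [4] and Baudry et al. [3] weakened the assumptions. All of these works use the single-arm benchmark.

The closest work is that of Nishihara et al. [11]. They define the optimal oracle, show by example that it can beat every single arm, and prove that without tail assumptions even the single-arm oracle cannot be matched. We know of no earlier regret rate against the optimal oracle in a regime where the two benchmarks differ.

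Several of our tools have precedents. Plug-in decisions incur a quadratically small loss when near ties are rare, both in classification [2] and in bandits with covariates [7]. Rarity is assumed there, whereas we derive it from the Bellman equation. Forced exploration is balanced against a quadratic loss in linear control [13], and by Kim et al. [10] in optimal stopping with one unknown Pareto source. Our estimator extrapolates from order statistics as in [15]. Our lower bound perturbs a tail as in [8], and Theorem 1 uses the threshold argument of prophet inequalities [12].

## 5 Record Hunter

We first compare the two benchmarks.

**Theorem 1** (proved in the appendix). *For all nonnegative integrable arms, $\mathbb E[G_n^*]\le V_n(0)\le2\,\mathbb E[G_n^*]$. For each $n$, the supremum of $V_n(0)/\mathbb E[G_n^*]$ over all pairs of exact Pareto arms is at least $2-1/n$.*

Define
$$\theta=\frac{\beta}{2\beta+1},\qquad\rho_n=\begin{cases}n^{-2\beta/(3\beta+1)}&\text{if }K=2,\\ n^{-2\beta/(4\beta+1)}&\text{if }K\ge3.\end{cases}$$
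Given $T$ samples of an arm, let $s=\lceil T^{2\theta}\rceil$, and let $Y_1$ and $Y_2$ be the $s$-th and $2s$-th largest. We fit the Fréchet tail
$$\widehat S(x)=1-\exp\Big(-\frac sT\,(Y_1/x)^{\widehat\alpha}\Big),\qquad\widehat\alpha=\frac{\log2}{\log(Y_1/Y_2)}.\tag{6}$$

> **Algorithm 1: RecordHunter**
>
> **Input:** $K$, $n$, $\beta$ and a confidence factor $\omega$.
>
> **Initialize:** pull each arm $N=\lceil n\rho_n\rceil$ times.
>
> **Run:** in each remaining round $t$,
> 1. Let $T$ be the largest of $N,2N,4N,\dots$ such that every arm has at least $T$ pulls.
> 2. Fit each arm by (6) from its first $T$ samples. If a fit is undefined or has $\widehat\alpha\le1$, pull arm 1 and end the round.
> 3. Compute the scores $\widehat A_k(n-t,M_{t-1})$ of the fitted instance by (1) and (2).
> 4. Call $k$ a *candidate* if $\widehat A_k\ge(1-\omega T^{-\theta})\max_l\widehat A_l$. Pull a candidate with the fewest pulls.

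The rounds that share a value of $T$ form an *epoch*. The dynamic program is solved once per epoch.

**Theorem 2.** *There are $\kappa$ and $n_0$, depending only on $(\alpha_k)_k$, $\beta$ and $B$, with the following property. If $n\ge n_0$ and $(\log n)^\kappa\le\omega\le e^{\sqrt{\log n}}$, then on every instance in $\mathcal P$, RecordHunter satisfies*
$$R_n\le\omega^2(\log n)^\kappa\rho_n.$$

The smallest allowed $\omega$ gives $\tilde O(\rho_n)$. The largest gives $n^{o(1)}\rho_n$ and requires no knowledge of $(\alpha_k)_k$ or $B$.

**Theorem 3.** *For every choice of $(\alpha_k)_k$, $\beta$ and $B$, there is $c>0$ such that, for all large $n$, every learner has $R_n^\pi\ge c\rho_n$ on some instance in $\mathcal P$. This holds even if the learner knows these parameters.*

The next result shows that these exponents are due to the benchmark.

**Proposition 1** (proved in the appendix). *Some learner satisfies $\mathbb E[G_n^\pi]\ge(1-\tilde O(1/n))\,\mathbb E[G_n^*]$ uniformly over $\mathcal P$. Moreover, there is $c>0$ such that, for all large $n$, some instance in $\mathcal P$ has $V_n(0)\ge(1+c)\,\mathbb E[G_n^*]$.*

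On such instances, the extreme regret of RecordHunter in the sense of [5] is negative and of order $\mathbb E[G_n^*]$.

**Remark 2.** Our constants depend on $K$ and on the separation of the indices. We do not treat equal indices or optimize the logarithmic factors.

## 6 Analysis

In this section we prove Theorem 2. *Step 1* compares the true and fitted scores with those of a Fréchet reference instance. *Step 2* shows that the algorithm loses only near ties. *Step 3* shows that the record grows and that ties are rare. *Step 4* sums the losses.

Write $L=\log n$ and take $n$ large. Positive constants $c,c'$ and all implied constants depend only on $(\alpha_k)_k$, $\beta$ and $B$, and may change between occurrences. We write $f\lesssim g$ for $f\le L^{O(1)}g$, with an exponent independent of $\omega$.

Let $\lambda_k(x)=nC_kx^{-\alpha_k}=a_kx^{-\alpha_k}$. A change of unit affects neither the algorithm nor $R_n$, so we assume $\max_ka_k=1$. Set
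$$\lambda=\max_k\lambda_k,\qquad\bar m=m\vee1,\qquad h_k(m)=\bar m\lambda_k(\bar m),\qquad h=\max_kh_k\le1,\qquad h^+=h\vee\tfrac1n.$$
Let $x_0=L^{-2}$, and let $\mathcal R$ be the set of states $(r,m)$ with $r\ge n/2$ or $m\ge x_0$.

**Step 1: High probability event.** The *reference instance* has tails $S_k^\circ=1-e^{-\lambda_k/n}$, and its quantities carry a circle. Let $\ell_r(x)$ be the smallest $\lambda_k(x)$ among its optimal arms at $(r,x)$. By (3), $w^\circ_{r+1}=w_r^\circ e^{-\ell_r/n}$.

**Lemma 1** (proved in the appendix).

*(a) The function $x\ell_r(x)$ is nonincreasing, and $\ell_r(x)\ge c\lambda(x)$ for $x\ge1$.*

*(b) We have $A_k^\circ(r,m)\ge ch_k(m)$ everywhere, $A_k^\circ(r,m)\lesssim h_k(m)$ on $\mathcal R$, and $A_k^\circ(r,m)=O(a_k)$ for $r\ge n/4$.*

*(c) Let $j<k$ and $D^\circ=A_j^\circ-A_k^\circ$. Let $z$ solve $\lambda_j(z)=\lambda_k(z)$, and suppose $\lambda(z)\le n$. Put $y=2\max(z,\bar m)$ and $d=cy\lambda_j(y)$. Then for $r\le r'<n$,*
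$$\big(d-D^\circ(r',m)\big)_+\le e^{-c(r'-r)\lambda(z\vee1)/n}\,\big(d-D^\circ(r,m)\big)_+.\tag{7}$$

Part (c) is the key property. As the remaining time grows, the advantage of the heavier arm is pushed towards a positive level, so it cannot stay near zero.

To compare two instances, one of them marked by primes, put $\Delta_r=V_r-V_r'$. Then
$$\sup_{x\ge m}|\Delta_r(x)|\le r\max_k\int_m^\infty|S_k-S_k'|\,dx,\tag{8}$$
$$(A_k-A_k')(r,m)=\int_m^\infty n(S_k-S_k')w_r'\,dx+n\,\mathbb E[\Delta_r(m\vee X_k)-\Delta_r(m)].\tag{9}$$
Inequality (8) follows by induction from (1), because $V'_r$ is 1-Lipschitz. Identity (9) follows from (2).

For $\varepsilon\ge1/n$, call an instance *$\varepsilon$-close* if, for all $k$ and $m\ge x_0$,
$$|nS_k(x_0)-\lambda_k(x_0)|\le\varepsilon,\qquad\int_m^\infty|nS_k-\lambda_k|\,dx\le\varepsilon h^+(m).$$
In Lemmas 2–4, $\kappa_0$ is a sufficiently large constant.

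**Lemma 2** (proved in the appendix). *An $\varepsilon$-close instance with $\varepsilon\le L^{-\kappa_0}$ satisfies $|A_k-A_k^\circ|\lesssim\varepsilon h^+(m)$ on $\mathcal R$.*

**Lemma 3** (proved in the appendix). *The true instance is $\varepsilon$-close with $\varepsilon\lesssim n^{-\theta}$. For $L^{\kappa_0}\le T\le n$, with probability at least $1-e^{-cL^2}$, all fits have $\widehat\alpha>1$ and form an $\varepsilon$-close instance with $\varepsilon\lesssim T^{-\theta}$.*

Let $\xi_1$ be the event that this conclusion holds for all $T\in\{N,2N,\dots\}$ up to $n$. Put $\varepsilon_T=\omega T^{-\theta}\le n^{-c}$. If $\kappa$ is large enough, then on $\xi_1$, in epoch $T$,
$$|A_k-A_k^\circ|\le\varepsilon_Th^+(m)/L,\qquad|\widehat A_k-A_k^\circ|\le\varepsilon_Th^+(m)/L\qquad\text{on }\mathcal R.\tag{10}$$

**Step 2: Bound on the gap of one round.** On $\xi_1$, consider a round of epoch $T$ with state $(r,m)\in\mathcal R$. If $h(m)<1/n$, its gap is at most $H\lesssim1/n$.

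Otherwise, Lemma 1(b) and (10) give $ch(m)\le\max_l\widehat A_l\lesssim h(m)$. The fitted score of an optimal arm is within $4\varepsilon_Th(m)/L$ of the largest fitted score, so this arm is a candidate. Moreover, every candidate $k$ satisfies
$$H-A_k\lesssim\varepsilon_Th(m),\qquad H^\circ-A_k^\circ\lesssim\varepsilon_Th(m).\tag{11}$$
Thus the gap is zero unless there are at least two candidates. In that case we call the round *contested*.

**Step 3: The record grows and ties are rare.** On $\xi_1$, suppose that $KN<t\le n/2$ and $M_{t-1}\le x_0$. By (11), $A^\circ_{I_t}\ge c$, so Lemma 1(b) gives $a_{I_t}\ge c'$. Hence $S_{I_t}(x_0)\ge cL^2/n$.

The probability of pulling such an arm in all these rounds without exceeding $x_0$ is at most $(1-cL^2/n)^{n/4}$. Therefore $\xi=\xi_1\cap\{M_{\lfloor n/2\rfloor}>x_0\}$ has probability at least $1-e^{-cL^2}$. On $\xi$, every visited state lies in $\mathcal R$.

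Call $(r,m)\in\mathcal R$ an *$\eta$-tie* if two arms satisfy $A_k^\circ\ge H^\circ-\eta h(m)$.

**Lemma 4.** *Let $1/n\le\eta\le L^{-\kappa_0}$. For each $m$, the number of $r$ for which $(r,m)$ is an $\eta$-tie is $\lesssim\eta n/\lambda(\bar m)$.*

*Proof.* Fix arms $j<k$ that are tied for some $r$. Lemma 1(b) gives $h(m)\lesssim h_j(m)$ and $h(m)\lesssim h_k(m)$. Since $h_j(m)/h_k(m)=(\bar m/z)^{\alpha_k-\alpha_j}$, their crossing point satisfies $z\lesssim\bar m\lesssim z$.

In Lemma 1(c) we therefore have $\lambda(z)\le n$, $\lambda(\bar m)\lesssim\lambda(z\vee1)$ and $h(m)\lesssim d$. In particular, $\eta h(m)\le d/2$. If these arms are tied at both $r<r'$, then (7) yields
$$d-\eta h(m)\le e^{-c(r'-r)\lambda(z\vee1)/n}\,\big(d+\eta h(m)\big).$$
Thus $r'-r\lesssim\eta n/\lambda(\bar m)$. Since $\eta n/\lambda(\bar m)\ge1$, summing over pairs proves the claim. ∎

**Step 4: Bound on the expectation.** Let $Z\ge1$ be the sum of $\bar m$ over the distinct values $m$ taken by the record. A new record is also a strict record within its own arm, which happens at that arm's $i$-th sample with probability at most $1/i$. Writing $\bar m=1+(m-1)_+$, we get
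$$\mathbb EZ\le1+K(1+L)+\max_k\int_1^\infty nS_k\,dx=O(L).$$

On $\xi$, a contested round of epoch $T$ is an $\eta$-tie with $\eta\lesssim\varepsilon_T$, by (11). Lemma 4 bounds the contribution of these rounds to $n^{-1}\sum_t\mathrm{gap}_t$ by
$$\lesssim\frac1n\sum_m\varepsilon_Th(m)\,\frac{\varepsilon_Tn}{\lambda(\bar m)}=\omega^2T^{-2\theta}Z.$$
For $K\ge3$, we conclude with $T^{-2\theta}\le N^{-2\theta}\le\rho_n$.

For $K=2$, every contested round pulls a least-pulled arm, whose count lies in $[T,2T)$. The epoch thus has at most $2T$ contested rounds, and their contribution is also $\lesssim\varepsilon_TT/n$. We conclude with
$$\min(T^{-2\theta},\,T^{1-\theta}/n)\le n^{-2\theta/(1+\theta)}=\rho_n.$$

In both cases, the $O(L)$ epochs contribute $\lesssim\omega^2\rho_nZ$. The initial rounds contribute $\lesssim N/n\lesssim\rho_n$, and the rounds with $h(m)<1/n$ contribute $\lesssim1/n$. Every gap is at most $n\max_k\mathbb EX_k=O(n)$, so the complement of $\xi$ contributes $O(ne^{-cL^2})$ in expectation.

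Finally, $V_n(0)\ge c$, because $n$ pulls of an arm with $a_k=1$ produce a value above $1$ with constant probability. Theorem 2 follows from (4). ∎

## 7 Lower bound

We now prove Theorem 3. We build two instances, differing in one arm $i$, that disagree about when to switch from arm $j$ to arm $j+1$. Let $\delta=\sqrt{\rho_n}$ and
$$(i,j,\sigma)=(2,1,+1)\ \text{ if }K=2,\qquad(i,j,\sigma)=(1,2,-1)\ \text{ if }K\ge3.$$

**Step 1: Two instances.** The instance $P$ has exact Pareto tails $\min(1,\lambda_k/n)$, with coefficients $a_k$ independent of $n$. It is $1/n$-close. Put $D=A_j-A_{j+1}$ and $f_k=-d\lambda_k/dx$. Let $m_0$ be the zero of $m\mapsto\int_m^\infty(\lambda_j-\lambda_{j+1})\,dx$, and let $m_1=m_0/2$. Both choices below give $m_0<1$.

For $K=2$, take $a_1=1$. By Lemmas 1(b) and 2, a small enough $a_2$ ensures
$$D(r,m)\ge c\qquad\text{for }r\ge n/2,\ m\le1.\tag{12}$$

For $K\ge3$, take $a_2=a_3=1$. For $k\ge4$, take $a_k=m_1^{\alpha_k-\alpha_3}$, so that $A_k\le A_3$ whenever $m\ge m_1$. Let $x_1>1$ be the point beyond which $f_2>f_3$. Choose $a_1$ so small that $\lambda_1\le\lambda_2$ on $(0,x_1]$ and $\int_{x_1}^\infty\lambda_1\le\frac18\int_{x_1}^\infty\lambda_2$. By (3), $w_r\ge1/4$ on $[1,\infty)$, and therefore
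$$A_2(r,m)-A_1(r,m)\ge c\qquad\text{for all }r\text{ and all }m\le x_1.\tag{13}$$

The instance $P'$ replaces $S_i$ by $\varphi(S_i)$, where
$$\varphi(u)=u+\sigma\delta\min\big(u,(2p-u)_+\big),\qquad p=(2\delta)^{1/\beta}.$$
The map $\varphi$ is an increasing bijection of $[0,1]$. To check (5) with constant $(1+\sigma\delta)C_i$, write $u=C_ix^{-\alpha_i}$ and $v=(1+\sigma\delta)u$. The error is zero for $u\le p$. For $p<u\le1$, it is at most $\delta u\le u^{1+\beta}/2\le v^{1+\beta}$. For $u>1$, it equals $|1-v|\le v^{1+\beta}$. Hence $P'\in\mathcal P$.

Since $np\to\infty$, we have $nS_i'=(1+\sigma\delta)\lambda_i$ on $[m_1,\infty)$. For $K\ge3$, the proof of (13) also applies to $P'$. The likelihood ratio of one sample is the slope of $\varphi$, so
$$\int\frac{dP_i}{dP_i'}\,dP_i=1+\frac{2p\delta^2}{1-\delta^2}.\tag{14}$$

**Step 2: Effect of the perturbation.** We claim that, for a constant $r_0\in(0,1/4)$,
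$$D(r,m)-D'(r,m)\ge c\delta r/n\qquad\text{for }r\le r_0n,\ m\in[m_1,m_0].\tag{15}$$
On $[m_1,\infty)$, (3) gives $w_r'\ge c$ and (8) gives $\Delta_r=O(\delta r/n)$. For $m\ge m_1$, identity (9) becomes
$$A_k-A_k'=-\sigma\delta\,\mathbf 1\{k=i\}\int_m^\infty\lambda_iw_r'\,dx+\int_m^\infty\big(\Delta_r(x)-\Delta_r(m)\big)f_k(x)\,dx,\tag{16}$$
and the last integral is $O(\delta r/n)$. For $K=2$, this gives $D-D'\ge c\delta-O(\delta r/n)$, which proves (15).

For $K\ge3$, we use three facts about $\Delta_r=n^{-1}\sum_{s<r}(H-H')(s,\cdot)$.

- We have $\Delta_r\ge0$, since $S_1'\le S_1$.
- On $[m_1,x_1]$, arm 1 is optimal in neither instance, by (13). Hence $H-H'=O(\delta s/n)$ there, and $\Delta_r=O(\delta r^2/n^2)$.
- For a large constant $x_2>x_1$, arm 1 is always optimal in $P'$ on $[x_2,2x_2]$, since it has the heaviest tail and $w_s'\ge1/4$. There $H-H'\ge A_1-A_1'\ge c\delta-O(\delta s/n)$. For small $r_0$, this gives $\Delta_r\ge c\delta r/n$ on that interval.

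Since $f_2>f_3$ beyond $x_1$, (16) yields
$$D-D'=\int_m^\infty\big(\Delta_r(x)-\Delta_r(m)\big)(f_2-f_3)\,dx\ge c\delta r/n-O(\delta r^2/n^2).$$
Decreasing $r_0$ proves (15).

**Step 3: A window of disagreement.** We have $D^\circ(0,m_0)=o(1)$. By (7) and Lemma 2, $D(r,m_0)\ge c$ for all $r\ge r_0n$. On $[m_1,m_0]$, the function $D$ is uniformly Lipschitz in $m$, and $D(0,m)<0$ for $m<m_0$. Hence there is a fixed interval $J\subset(m_1,m_0)$ of positive length on which
$$D(0,m)\le-c,\qquad D(r,m)\ge c\quad\text{for }r\ge r_0n.$$
By (3), $|D(r+1,m)-D(r,m)|\le c_1/n$ on $J$, for a constant $c_1$. Thus $D(r,m)<0$ for $r\le r_1n$, with a constant $r_1>0$. By (15), we can choose $g=c\delta$ such that $D'\le D-4g$ for $r_1n\le r\le r_0n$.

For $m\in J$, let $\tau(m)$ be the largest $r<n$ with $D(r,m)\le2g$. Put $W=\lfloor gn/c_1\rfloor$. The *window* of $m$ consists of the $W$ rounds $t$ with $\tau(m)-W<n-t\le\tau(m)$.

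Before the window, $D>2g$ at record $m$. In the window, $g\le D\le3g$, so $r_1n<n-t<r_0n$ and $D'\le-g$. Consequently, in the window and at record $m$, every arm other than $j$ has gap at least $g$ under $P$, while arm $j$ has gap at least $g$ under $P'$.

**Step 4: Change of measure.** Let $E$ be the event that the first sample above $m_1$ arrives by round $n/2$, lies in $J$, and remains the record until the end of its window. Under $P$, every arm hits $J$ with probability at least $c/n$ and exceeds $m_1$ with probability $O(1/n)$. So every learner has
$$P(E)\ge\lfloor n/2\rfloor\,\frac cn\,\big(1-O(1/n)\big)^n\ge c'.$$

Let $T=\lceil\delta^{-2-1/\beta}\rceil$. We split $E$ into three events, one of which has $P$-probability at least $c'/3$.

*Case 1: arm $i$ is pulled more than $T$ times by the end of the window.* For $K=2$, each of these pulls has gap at least $g$, by (12) and Step 3, and $T\ge n\delta$. For $K\ge3$, each has gap at least $c$, by (13), and $T\ge n\delta^2$. In both cases, (4) is at least $c\delta^2$ under $P$.

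*Case 2: Case 1 fails, and arm $j$ is pulled in fewer than half of the rounds of the window.* Then (4) is at least $cWg/n\ge c'\delta^2$ under $P$.

*Case 3: the remaining part $F$ of $E$.* This event is determined by the learner's randomness, the other arms, and the first $T$ samples of arm $i$. By the Cauchy–Schwarz inequality and (14),
$$P(F)^2\le P'(F)\,(1+3p\delta^2)^T=O(P'(F)).$$
Hence $P'(F)\ge c$, and (4) is at least $cWg/n\ge c'\delta^2$ under $P'$.

In both instances, $V_n(0)\le1+\max_k\int_1^\infty nS_k\,dx=O(1)$. Since $\delta^2=\rho_n$, Theorem 3 follows. ∎

## A Proof of Theorem 1

The first inequality is immediate. For the second, let $v=\mathbb E[G_n^*]$. Every policy earns at most $v+n\max_k\mathbb E(X_k-v)_+$, so it suffices to bound the second term by $v$.

Fix an arm with $p=S_k(v)>0$, and let $q=1-(1-p)^n$. The maximum of $n$ of its samples exceeds $x$ with probability at least $q$ when $x<v$. By concavity, this probability is at least $qS_k(x)/p$ when $x\ge v$. Integrating gives $v\ge qv+(q/p)\,\mathbb E(X_k-v)_+$. Since $q\ge np(1-p)^{n-1}$,
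$$n\,\mathbb E(X_k-v)_+\le v\,np(1-p)^n/q\le v.$$

For sharpness, let arm 1 be Pareto with mean $1/n$ and $\alpha_1\downarrow1$. Let arm 2 be Pareto on $[1,\infty)$ with $\alpha_2\to\infty$. Then $\mathbb E[G_n^*]\to1$. Also $S_1(x)\to0$ for each $x>0$, so $\int_1^\infty S_1\to1/n$. One pull of arm 2 and $n-1$ pulls of arm 1 earn at least
$$1+\int_1^\infty\big(1-(1-S_1)^{n-1}\big)\,dx\longrightarrow2-1/n.\qquad∎$$

## B Proof of Lemma 1

(a) Let $0<x<x'$, with $k$ optimal at $(r,x)$ and $l$ optimal at $(r,x')$. Suppose $k\ne l$, and put $f=(S_k^\circ-S_l^\circ)w_r^\circ$. Optimality gives $\int_{x'}^\infty f\le0\le\int_x^\infty f$, so $\int_x^{x'}f\ge0$. Since $w_r^\circ>0$, the function $f$ has exactly one zero $z$, where it changes sign.

If $k<l$, then $f$ is negative before $z$ and positive after it. The first inequality forces $x'<z$, which contradicts $\int_x^{x'}f\ge0$. Hence $k>l$, and $\int_x^{x'}f\ge0$ forces $x<z$. Therefore
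$$x\lambda_k(x)\ge x\lambda_l(x)\ge x'\lambda_l(x').$$
This also holds when $k=l$, so $x\ell_r(x)$ is nonincreasing.

On $[1,\infty)$ we have $\lambda\le1$, so $w_r^\circ\ge1/e$ and $\lambda_k/2\le nS_k^\circ\le\lambda_k$. Thus $A_k^\circ(r,x)$ lies between constant multiples of $h_k(x)$ for $x\ge1$. An optimal arm must then have $\lambda_k(x)\ge c\lambda(x)$.

(b) The lower bound follows from the last paragraph, since scores decrease in $m$. For $m\ge x_0$, we have $A_k^\circ\le\int_m^\infty\lambda_k\lesssim h_k(m)$. By (a), $\ell_s(x)\ge c/x$ on $(0,1]$. For $r\ge n/4$, this gives $w_r^\circ(x)\le e^{-c/x}$ there, and hence $A_k^\circ(r,0)=O(a_k)$. This also covers the rest of $\mathcal R$.

(c) Put $u=\ell_r(z)/n$. By (a) and the hypothesis, $c\lambda(z\vee1)/n\le u\le1$. The recursion for $w^\circ$ gives
$$e^uD^\circ(r+1,m)-D^\circ(r,m)=\int_m^\infty n(S_j^\circ-S_k^\circ)\,w_r^\circ\,\big(e^{(\ell_r(z)-\ell_r(x))/n}-1\big)\,dx.$$
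By (a), the first and last factors both have the sign of $x-z$, so the integrand is nonnegative.

For $x\ge y$, we have $\ell_r(x)\le\ell_r(z)/2$ and $\lambda_k(x)\le2^{\alpha_j-\alpha_k}\lambda_j(x)$. The three factors are then at least $c\lambda_j(x)$, $1/e$ and $u/2$. If the constant in $d$ is small enough, the integral is at least $e\,u\,d\ge(e^u-1)d$. Rearranging gives
$$d-D^\circ(r+1,m)\le e^{-u}\big(d-D^\circ(r,m)\big).$$
Taking positive parts and iterating proves (7). ∎

## C Proof of Lemma 2

Since $|nS_k^\circ-\lambda_k|\le\lambda_k^2/n$, closeness gives $\int_m^\infty n|S_k-S_k^\circ|\lesssim\varepsilon h^+(m)$ for $m\ge x_0$. By (8), $|V_r-V_r^\circ|\lesssim\varepsilon$ on $[x_0,\infty)$. Apply (9) with the reference as the unprimed instance. For $m\ge x_0$, this yields
$$|A_k-A_k^\circ|\lesssim\varepsilon h^+(m)+\varepsilon\lambda_k(m)\lesssim\varepsilon h^+(m).$$

Now let $m<x_0$ and $r\ge n/2$. For $s\ge n/4$, the bound just proved shows that any arm $k$ optimal at $(s,x_0)$ has $A_k^\circ(s,x_0)\ge c$. By Lemma 1(b), $a_k\ge c'$, and so $nS_k(x_0)\ge cL^2$. Then (3) gives $w_r(x_0)\le e^{-cL^2}$. The same bound holds for $w_r^\circ(x_0)$.

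Both derivatives are nondecreasing. Hence $[m,x_0]$ contributes at most $ne^{-cL^2}\le\varepsilon$ to either score, which completes the proof. ∎

## D Proof of Lemma 3

Fix an arm and write $u(x)=C_kx^{-\alpha_k}$. On $[x_0,\infty)$ we have $u\lesssim1/n$, so (5) gives $|nS_k-\lambda_k|\lesssim n^{-\beta}\lambda_k$. Since $\int_m^\infty\lambda_k\lesssim h(m)$ and $\theta\le\beta$, the first claim follows.

For the second, let $p=s/T$ and $\eta=LT^{-\theta}$. Then $p^\beta=O(T^{-\theta})$, $s\eta^2\ge L^2$ and $\eta L=o(1)$. For $i\in\{1,2\}$, consider the two thresholds at which $u=ipe^{\pm\eta}$. The numbers of samples above them are binomial, with means $is\,e^{\pm\eta}(1+O(T^{-\theta}))$. By Chernoff's bound, with probability at least $1-e^{-cL^2}$,
$$|\log(u(Y_i)/(ip))|\le\eta\qquad\text{for }i=1,2.$$

On this event, $\widehat\alpha/\alpha_k=1+O(\eta)$, so $\widehat\alpha>1$. The fitted tail is $1-e^{-\widehat u}$, where $\widehat u=p\,(u/u(Y_1))^{\widehat\alpha/\alpha_k}$. Therefore
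$$|\log(\widehat u/u)|=O(\eta)\,\big(L+\log(1/u)\big)\qquad\text{on }[x_0,\infty).$$

Fix $b\in(1/\alpha_1,1)$ and $q=5/(1-b)$. Where $u\ge n^{-q}$, we obtain $|n\widehat S-\lambda_k|\lesssim T^{-\theta}\lambda_k$. Where $u<n^{-q}$, both $u$ and $\widehat u$ are at most $2u^{1-o(1)}\le n^{-4}u^b$. Since $\int_{x_0}^\infty u^b=O(1)$, this second range contributes $O(n^{-3})$ to either closeness condition. A union bound over the arms completes the proof. ∎

## E Proof of Proposition 1

For a probability vector $\mu$ on the arms, let
$$v(\mu)=\int_0^\infty\Big(1-e^{-\sum_k\mu_k\lambda_k(x)}\Big)\,dx.$$
Write $v_k$ for its value at arm $k$ alone, and $v_{jk}$ for its value at an even split between $j$ and $k$. The normalization makes $\max_kv_k$ of order one. By Lemma 3, a fixed allocation of $(\mu_k+o(1))n$ pulls to each arm earns $v(\mu)+o(1)$, uniformly over $\mathcal P$. Here the interval $[0,x_0]$ contributes at most $x_0$.

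If $j\ne k$ and $v_j=v_k$, strict concavity of $1-e^{-u}$ gives $v_{jk}>v_j$. Taking $v_1=\dots=v_K$ proves the second claim. By a change of unit, $v_{jk}/\max(v_j,v_k)$ is a continuous function of $v_j/v_k$ alone. So there is $c_0>0$ such that it exceeds $1+c_0$ whenever $\min(v_j,v_k)\ge(1-2c_0)\max(v_j,v_k)$.

For the first claim, pull each arm $T$ times, where $T$ is a sufficiently large power of $L$. By Lemma 3, with probability at least $1-e^{-cL^2}$, the fitted expected maxima are $v_k+o(1)$. If the second largest is at least $1-c_0$ times the largest, alternate between these two arms. The remaining pulls then earn more than $\mathbb E[G_n^*]$.

Otherwise, commit to the arm with the largest estimate, which is then the best single arm. The expected maximum is concave in the sample size, so the remaining pulls earn at least $(1-KT/n)\,\mathbb E[G_n^*]$. ∎
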